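# Multiuser Scheduling With Location-Dependent Throughput and Channel Switching Costs: A Minimax Bandit Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station assigns $K$ channels to $s$ radios over $T$ slots. It observes only the throughput of the assignments it makes, and it pays for every radio that retunes. For non-stochastic throughput, Alipour-Fanid *et al.* bound the regret by $3.62\,s(K\ln K)^{1/3}T^{2/3}$, assuming that a channel is equally good for all radios. We remove this assumption and, for long horizons, lower the bound. Let the radios occupy $g$ sites of sizes $s_1\ge\dots\ge s_g$, where each site has its own arbitrary throughput sequences, and put $\Gamma=g(K-s)^{1/3}+s^{1/3}\sum_{a\ge2}s_a^{2/3}$. Once $T$ exceeds a fixed power of $K$, the minimax regret is $\Gamma(T/\ln T)^{2/3}$, up to universal constants and a factor of at most $\min\{g,(\ln T)^{2/3}\}$. This gives the exact order for any bounded number of sites, and the order within a logarithmic factor for every placement of the radios.**

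***Index Terms*—Cognitive radio network, combinatorial semi-bandit, switching costs, heterogeneous users, minimax regret.**

## I. Introduction

LICENSED spectrum is often idle, and cognitive radio networks (CRNs) let unlicensed devices use it while the primary users are silent. In a centralized CRN, a cognitive base station (CBS) chooses a channel for each radio. The CBS must learn which channels are good, and learning is costly because a radio cannot transmit while it retunes.

Alipour-Fanid, Dabaghchian, Arora and Zeng [1] cast this task as a non-stochastic semi-bandit problem with switching costs. Their main theorem [1, Th. 3] states a regret bound of $3.62\,s(K\ln K)^{1/3}T^{2/3}$ for $T\ge 8K\ln K$. It assumes that all radios obtain the same throughput on a given channel. This fails when a primary transmitter blocks a channel in one building but not in another, and [1, Sec. VI] leaves the location-dependent problem open.

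We study that problem. The radios are grouped into $g$ sites of sizes $s_1\ge\dots\ge s_g$, and throughput may depend arbitrarily on the site, the channel and the slot. The model of [1] is $g=1$, and the online permutation problem is $g=s$. To our knowledge, the best general bound available is $O(s^{2/3}(gK)^{1/3}T^{2/3})$, obtained by mini-batching [2], [3], [4]. We show that the regret is instead governed by

$$\Gamma=g(K-s)^{1/3}+s^{1/3}\sum_{a=2}^{g}s_a^{2/3}.\tag{1}$$

The two terms come from two ways of hiding a good assignment. One is a fluctuation shared by all channels at a site. The other is a fluctuation shared by all sites on a channel that is always in use. Our scheduler turns other persistent fluctuations into a gain.

The contributions are the following.

- We give a scheduler with regret $O\big(\min\{g,(\ln T)^{2/3}\}\,\Gamma(T/\ln T)^{2/3}\big)$ for $T\ge K^{C_0}$, where $C_0$ is a large universal constant (Theorem 1). Since $\Gamma\le 2sK^{1/3}$, this improves the order of the bound of [1] even when every radio has its own throughput.
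- We prove a lower bound of order $\Gamma(T/\ln T)^{2/3}$ for all site sizes and all $K>s$ (Theorem 2).
- We deduce that a second location changes how regret scales with the number of radios. For $K\ge2s$, the coefficient of $(T/\ln T)^{2/3}$ is $\Theta(K^{1/3})$ with one site and $\Theta(s+K^{1/3})$ with two equal sites.

Section II reviews earlier work, and Section III defines the model. Section IV gives the policy and the theorems, and Section V compares the bounds. Sections VI and VII list open questions and conclude. The Appendix contains the proofs.

## II. Related Work and Background

### A. Channel Assignment for Heterogeneous Users

Gai *et al.* [5] treat user-dependent channel quality as a stochastic matching bandit. Kale *et al.* [6] study non-stochastic ordered slates without switching costs. The scheduler of [1] accounts for switching but treats the radios as interchangeable.

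### B. Multi-Armed Bandits

*1) Single Play With Switching Costs:* Mini-batching gives regret of order $T^{2/3}$ [4]. Dekel *et al.* [7] proved a lower bound of order $K^{1/3}T^{2/3}/\ln T$ using a multiscale random walk. Gan [8] recently found the exact order for $s=1$, which is $K^{1/3}(T/\ln(2+T/K))^{2/3}$ for $T\ge K$.

*2) Semi-Bandit Feedback:* Without switching costs, the algorithm of Audibert *et al.* [3] has regret $O(\sqrt{sgKT})$ in our model. With batches of length $\tau$, its regret including switches is $O(\sqrt{sgKT\tau}+sT/\tau)$. Optimizing $\tau$ gives the benchmark $O(s^{2/3}(gK)^{1/3}T^{2/3})$ for $T\ge K$. Dong and Tan [2] obtain this rate for $g=1$, up to logarithms. We discuss their lower bound in Section IV-D.

*3) Techniques Taken From Earlier Work:* Comparing two actions at all time scales around a randomly placed switch is due to Gan [8]. Paying for estimation variance with the gain from reacting to persistent losses appears in his detours and in the steering method of Cesa-Bianchi *et al.* [9]. We also use log-barrier regularization, as in [10], and occasional paid observations, as in [11]. Our lower bound uses the walk of [7], with extra noise that limits the value of simultaneous observations, as in [9].

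What we add is the treatment of sites that compete for channels. This consists of a regularizer whose range is of order $\Gamma$ times the time factor, a split of the assignment variables according to how they can be measured, and a lower bound for contested channels.

## III. System Model and Problem Formulation

### A. System Model

- *Radios and sites:* Site $a\in\{1,\dots,g\}$ contains $s_a\ge1$ radios, and $s=\sum_{a=1}^g s_a<K$. The CBS knows the sites and the horizon $T$.
- *Scheduling:* In each slot, the radios receive distinct channels.
- *Throughput:* A radio of site $a$ on channel $j$ obtains $1-\ell_{aj}(t)$ in slot $t$. The losses $\ell_{aj}(t)\in[0,1]$ are arbitrary but fixed in advance.
- *Feedback:* The CBS observes $\ell_{aj}(t)$ only if site $a$ holds channel $j$ in slot $t$.
- *Switching cost:* Each radio that changes channel in slot $t$ loses $\lambda(t)\in[0,1]$.

### B. Problem Formulation

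Give the $s_0=K-s$ unassigned channels to a fictitious site $0$ with zero losses. An *entry* is a pair $e=(a,j)$ with $0\le a\le g$, so there are $d=(g+1)K$ entries. Let $\mathbf 1_e$ be the matrix with a single one at $e$.

A *slate* is a 0/1 matrix $A$ with column sums $1$ and row sums $s_0,\dots,s_g$. We identify a slate with its support. Passing from $A$ to $A'$ requires $\Delta(A,A')=\sum_{a\ge1,\,j}(A'_{aj}-A_{aj})^+$ retunings. The regret is

$$R(T)=\mathbb E\Big[\sum_{t=1}^T\langle A(t),\ell(t)\rangle+\sum_{t=2}^T\lambda(t)\Delta(A(t-1),A(t))\Big]-\min_A\sum_{t=1}^T\langle A,\ell(t)\rangle .$$

Let $R^*(T)$ be its minimax value when $\lambda(t)\equiv1$.

Let $\mathcal P$ be the set of nonnegative matrices with the row and column sums of a slate. We use the integrality of transportation polytopes [12]: a nonnegative matrix with integer row sums and unit column sums is a convex combination of 0/1 matrices with the same sums. To *round* $x\in\mathcal P$ means to draw a slate with mean $x$.

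## IV. Online Location-Aware Scheduling Policy

The policy chooses a fractional slate in each epoch, decides how each variable should be measured, and runs at most one randomly chosen test. In Sections IV-A to IV-C we assume $T\ge K^{C_0}$.

### A. Choosing the Fractional Slate

Put $N=\lceil T^{1/36}\rceil$. Divide time into *epochs* of $L=2N^{13}$ slots, epochs into *blocks* of $B=2N^9$ slots, and blocks into *windows* of $D=N^7$ slots. Set

$$\delta=N^{-2},\qquad \beta_*=N^{23},\qquad \sigma=\min\{1,\,g^{3/2}/\ln T\}.$$

The policy is in *exchange mode* if $\sigma<1$ and in *probe mode* otherwise.

Let $n_0=n_1=s-s_1$, and let $n_a=s_a$ for $a\ge2$. Let $\theta_0=1$, and let $\theta_a=s_a/s$ for $a\ge1$. Put

$$\beta_a=(\sigma n_aT/s)^{2/3},\qquad \gamma=(\sigma T/s_0)^{2/3}.$$

Define the concave functions

$$H_a(z)=\sum_j\Big[\ln\big(1+s_0\min\{z_{aj},2z_{0j}\}\big)+\ln\big(1+s_0\min\{2z_{aj},z_{0j}\}\big)\Big]$$

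and the convex regularizer

$$\Psi(z)=-\beta_*\sum_e\ln(z_e+\delta)-\sum_{a=0}^g\beta_a\sum_j\ln(z_{aj}+\theta_a)-\gamma\sum_{a=1}^g\min\{H_a(z),9s_0\}.\tag{2}$$

At the start of an epoch, the CBS computes a minimizer $x\in\mathcal P$ of $\Phi(z)=\Psi(z)+\langle z,\hat Y\rangle$. Here $\hat Y$ is the sum of the estimates from earlier epochs.

### B. Classifying the Variables

A slate is *available* if $x_e\ge\delta$ for all its entries. Let $F$ be the union of the available slates. Every slate contained in $F$ is available. A rounding of $x$ is unavailable with probability at most $d\delta<1/(4K)$. Hence

$$x_e\le d\delta\quad\text{for all }e\notin F.\tag{3}$$

For each channel $j$, choose $o(j)\in\{0,\dots,g\}$ maximizing $x_{aj}$. By (3), $(o(j),j)\in F$. The entries in $I=\{(a,j):a\ne o(j)\}$ are called *coordinates*.

Channel $j$ is *clean* for site $a\ge1$ if $x_{aj}+x_{0j}>3/4$. In that case $o(j)\in\{0,a\}$, so exactly one of $(0,j)$ and $(a,j)$ is a coordinate. We call it *private* to $a$. Its value in $x$ is $\min\{x_{aj},x_{0j}\}$, and it is private to no other site. All remaining coordinates are *contested*.

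Site $a\ge1$ is *heavy* if $\sum_j\min\{x_{aj},x_{0j}\}\ge3$, and *light* otherwise. Table I divides the coordinates into three classes.

**TABLE I. Classes of Coordinates**

| Class | Condition on a coordinate $e$ of channel $j$ | Measured by |
|---|---|---|
| Rare | $e\notin F$ | Infrequent probes |
| Passive | $e\in F$ is private to $a$, and either $a$ is heavy or $x_{0j}<1/8$ | Holding two channels at once |
| Active | Any other coordinate | Exchanges or probes, by mode |

For an active coordinate $e=(a,j)$, let $(\beta_e,\theta_e)=(\gamma,1/s_0)$ if $e$ is private, and $(\beta_e,\theta_e)=(\beta_a,\theta_a)$ if it is contested. Its measurement rate is

$$\rho_e=\sigma(x_e+\theta_e)/\sqrt{\beta_e}.\tag{4}$$

For a rare coordinate, put $\rho_e=1/L$.

*Lemma 1:* If site $a$ has passive coordinates on distinct channels $j$ and $k$, then some available slate gives it both channels.

*Proof:* Given in the Appendix. ∎

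For each site $a$ with a passive coordinate, fix the channel $k_a$ of one such coordinate as its *anchor*. Put $m_a=\mathbf 1_{(a,k_a)}-\mathbf 1_{(0,k_a)}$ for these sites, and $m_0=0$. Lemma 2 supplies $m_a$ for the other sites. For $e=(a,j)\in I$, define

$$r_e=\mathbf 1_{(a,j)}-\mathbf 1_{(o(j),j)}-m_a+m_{o(j)}.$$

Define $r'_e$ in the same way, but with $m_b=0$ for every site $b$ without an anchor. Then $\|r'_e\|_1\le6$. For a passive coordinate of site $a$ on channel $j$,

$$r'_e=r_e,\qquad \langle r_e,\ell(t)\rangle=\pm\big(\ell_{aj}(t)-\ell_{ak_a}(t)\big).\tag{5}$$

Every matrix $v$ with zero row and column sums satisfies

$$v=\sum_{e\in I}v_er_e=\sum_{e\in I}v_er'_e.\tag{6}$$

To see this, extend the sums to all entries, which adds only zero terms. The terms depending only on the channel or only on the site then cancel.

Fix an available slate $A^0$. An *exchange* is a nonzero matrix $c$ such that $A^0+c$ is an available slate. Write $c=c^+-c^-$ for its positive and negative parts, and $|c|$ for the number of channels whose holder changes.

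*Lemma 2:* The remaining $m_a$ can be chosen as integer matrices with $\|m_a\|_1\le2g$ such that, for every $e\in I\cap F$,

$$r_e=\sum_{c\in\mathcal C_e}\pm c,\qquad \sum_{c\in\mathcal C_e}|c|\le18g,\tag{7}$$

for some list $\mathcal C_e$ of exchanges.

*Proof:* Given in the Appendix. ∎

Let $\mathcal C$ be the concatenation of these lists. Put $u_e=r_e$ in exchange mode and $u_e=r'_e$ in probe mode.

### C. Scheduling Within an Epoch

Let $G$ be the total loss matrix of the epoch, and let $\bar\ell_w$ be the average loss matrix in window $w$. The estimate $\hat y$ starts at zero. The following tests are mutually exclusive, and each lasts for the whole epoch.

*1) Trend Test:* For each $c\in\mathcal C$, this test has probability $D/L$. In each window, start at $A^0$ or $A^0+c$ with equal probability, and draw $U$ uniformly from $[0,1]$. Accumulate the losses on the entries of the starting slate that are not in the other slate. Once this sum exceeds $UKD$, play the other slate for the rest of the window. No estimate is produced.

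*2) Holding Test:* For each passive $e$ whose channel is not its site's anchor, this test has probability $N^{-3}$. Play an available slate that gives the site both that channel and the anchor. Set $\hat y_e=N^3\langle r_e,G\rangle$, which is observed by (5). For the passive coordinate on the anchor itself, $r_e=0$.

*3) Comparison Test:* This test is used only in exchange mode. For each active $e$ and each $c\in\mathcal C_e$, it has probability $q_e=\rho_eB/g$. Number the $M=B/D$ windows of a block cyclically. Independently in each block, draw $\tau$ uniformly from $\mathbb Z_M$. Play $A^0+c$ in windows $\tau,\dots,\tau+M/2-1$ and $A^0$ in the others. Compute

$$Q=\sum_{i=0}^{M/2-1}\kappa_i\big(\langle c^+,\bar\ell_{\tau+i}\rangle-\langle c^-,\bar\ell_{\tau-1-i}\rangle\big),$$

where $\kappa_i\propto1/(2i+1)$ and $\sum_i\kappa_i=1$. Set $\hat y_e=\pm(B/q_e)\sum_{\rm blocks}Q$, with the sign that $c$ has in (7).

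*4) Probe Test:* This test has probability $1/4$. Round $x$ and keep the resulting slate, except during probes. The rare coordinates are eligible for probing, and in probe mode so are the active ones.

Independently in each block, select at most one eligible coordinate, choosing $e$ with probability $\rho_eB$. If $u_e\ne0$, write it as a sum of $\|u_e\|_1$ terms $\pm\mathbf 1_f$. Choose one term and one slot $t$ of the block uniformly. Observe $\ell_f(t)$, if necessary by swapping the holders of two channels for that slot only. Add $\pm4\|u_e\|_1\ell_f(t)/\rho_e$ to $\hat y_e$.

*5) Default:* Index the tests of the first three kinds by $i$. Let $p_i$ be their probabilities and $p=\sum_ip_i$. The *nominal mean* $\bar A_i$ is the slate played in a holding test, and $A^0+c/2$ in a trend or comparison test. With the remaining probability $3/4-p$, round

$$x'=\frac{\frac34x-\sum_ip_i\bar A_i}{\frac34-p}\tag{8}$$

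and keep that slate throughout the epoch. The Appendix checks that $x'\in\mathcal P$.

**Algorithm 1: Location-Aware CBS Scheduling**

1. Set $\hat Y=0$.
2. For each complete epoch:
   - Minimize $\Phi$ over $\mathcal P$ to obtain $x$.
   - Classify the coordinates and construct the lists $\mathcal C_e$.
   - Draw and run one test or the default.
   - Set $\hat Y\leftarrow\hat Y+\hat y$.
3. Keep any slate during the remaining slots.

The uniform choices of $\tau$ and of the probed slot give $\mathbb E\hat y_e=\langle u_e,G\rangle$ for every $e\in I$, conditionally on earlier epochs. By (6), the estimate is therefore unbiased for differences:

$$\mathbb E\langle x-z,\hat y\rangle=\langle x-z,G\rangle\qquad(z\in\mathcal P).\tag{9}$$

### D. Regret Bounds

*Theorem 1:* There are universal constants $C$ and $C_0$ such that, for all site sizes, all $K>s$, all $T\ge K^{C_0}$, and all losses and switching costs in $[0,1]$, Algorithm 1 satisfies

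$$R(T)\le C\min\{g,(\ln T)^{2/3}\}\;\Gamma\Big(\frac{T}{\ln T}\Big)^{2/3}.$$

*Proof:* Given in the Appendix. ∎

*Theorem 2:* There is a universal constant $c_0>0$ such that, for all site sizes, all $K>s$ and all $T\ge\max\{K,4096\}$,

$$R^*(T)\ge c_0\,\Gamma\Big(\frac{T}{\ln T}\Big)^{2/3}.$$

*Proof:* Given in the Appendix. ∎

The two theorems together give the following.

*Corollary 1:* For $T\ge K^{C_0}$, we have $R^*(T)=\Theta(\Gamma(T/\ln T)^{2/3})$, with constants depending only on $g$. In particular, for two sites,

$$R^*(T)=\Theta\Big(\big[(K-s)^{1/3}+s^{1/3}s_2^{2/3}\big](T/\ln T)^{2/3}\Big).$$

We make three comments. First, in the one-site model of [1], Theorem 1 lowers the order of their bound by a factor of at least $s(\ln K)^{1/3}(\ln T)^{2/3}$. For $s=1$ it agrees with [8].

Second, Theorem 1 concerns long horizons. The exponent $C_0$ is large and has not been optimized. For shorter horizons, we claim no upper bound beyond the mini-batching bound of Section II-B.

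Third, [2, Th. 2] states a one-site lower bound of order $(sK)^{1/3}T^{2/3}/\ln T$ for $K\ge3s$. At $K=3s$ and $T=\lceil K^{C_0}\rceil$, this exceeds Theorem 1 by a factor of order $(s/\ln s)^{1/3}$. It therefore cannot hold with a constant independent of $s$. The instance in [2] gives the channels independent noise, and (12) below shows that a scheduler can profit from persistent noise of that kind.

## V. Performance Comparisons

Our comparison is analytical. By concavity, $\sum_{a\ge1}s_a^{2/3}\le g^{1/3}s^{2/3}$. Since $g\le s<K$,

$$\Gamma\le2s^{2/3}(gK)^{1/3}\le2sK^{1/3}.$$

Thus Theorem 1 is never of larger order than the mini-batching bound. Table II shows the polynomial gains. For bounded $g$, there is a further gain of $(\ln T)^{2/3}$.

**TABLE II. Orders of the Regret Coefficients for $K\ge2s$**

| Placement | Mini-batching | $\Gamma$ |
|---|---|---|
| One site | $s^{2/3}K^{1/3}$ | $K^{1/3}$ |
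| Two equal sites | $s^{2/3}K^{1/3}$ | $s+K^{1/3}$ |
| One large site and $g-1$ lone radios | $s^{2/3}(gK)^{1/3}$ | $gK^{1/3}$ |
| $g\ge2$ equal sites | $s^{2/3}(gK)^{1/3}$ | $sg^{1/3}+gK^{1/3}$ |
| One radio per site | $sK^{1/3}$ | $sK^{1/3}$ |

## VI. Discussion on Future Work

- The factor $\min\{g,(\ln T)^{2/3}\}$ between the two theorems remains open. It arises because an exchange may have to pass through many sites.
- The minimax regret for several sites at short horizons is not determined here.
- The policy knows which radios share a site. Learning this partition, and charging switches by frequency distance, are natural next questions.

## VII. Conclusion

We extended CBS scheduling with switching costs to location-dependent throughput. At long horizons, the minimax regret is governed by the quantity $\Gamma$ in (1). Every site pays for one search among the spare channels, and every site but the largest also pays for competing over the occupied ones.

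## Appendix

*Proof of Lemma 1:* The entries $(a,j),(0,j),(a,k),(0,k)$ all lie in $F$.

If $a$ is light, then $x_{aj},x_{ak}>5/8$. A rounding of $x$ gives both channels to $a$ with probability greater than $1/4>d\delta$. Some such slate is therefore available.

Suppose $a$ is heavy. Put $w_l=\min\{x_{al},x_{0l}\}$, and let $W$ be the sum of those $w_l$ that are at least $\delta$. Then $W\ge3-K\delta\ge2$. Split row $a$ of $x$ into two rows. The first has value $2w_l/W$ where $w_l\ge\delta$ and zero elsewhere, and the second holds the remainder. Both rows are nonnegative and have integer sums.

Round this matrix and merge the two rows. The resulting slate has mean $x$, and site $a$ always holds two channels $l$ with $x_{0l}\ge\delta$. Call these two channels movable.

Since $j$ and $k$ are clean, with probability at least $1/2-d\delta>0$ the slate is available and each of $j,k$ is held by $0$ or $a$. Take such a slate. If site $0$ holds $i$ of the channels $j,k$, then at least $i$ movable channels lie outside $\{j,k\}$. Move $i$ radios from those channels onto the missing ones. Every new entry has value at least $\delta$ in $x$, so the new slate is available. ∎

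*Proof of Lemma 2:* Let $b(j)$ be the holder of channel $j$ in $A^0$. Form a directed multigraph on $\{0,\dots,g\}$ with an arc $b(j)\to a$ for each $(a,j)\in F\setminus A^0$. Associate with this arc the matrix $\mathbf 1_{(a,j)}-\mathbf 1_{(b(j),j)}$. A signed sum of arcs is a circulation exactly when its matrix has zero row sums.

The arcs of a simple directed cycle have distinct tails, so they use distinct channels. The matrix $c$ of such a cycle is therefore an exchange, and $|c|$ is the length of the cycle.

For an available slate $A$, the matrix $A-A^0$ is a nonnegative circulation. Thus every arc lies on a directed cycle, and every connected component is strongly connected. Choose a root in each component, with site $0$ as one of the roots. Sites with anchors lie in the component of $0$. For every other site $a$, let $m_a$ be the matrix of a simple directed path from its root to $a$. This path has at most $g$ arcs.

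For $e=(a,j)\in I\cap F$, the sites $a$ and $o(j)$ have the same root, so $r_e$ has zero row sums. It is a signed sum of at most six simple directed paths, counting single arcs as paths. Close each negatively signed path with a simple directed return path. This writes $r_e$ as a difference of two nonnegative integer circulations: the positive paths together with the return paths, minus the closed walks. The two circulations have at most $18g$ arcs in total. Decomposing them into simple directed cycles gives (7). ∎

*Proof of Theorem 1:* It suffices to take $\lambda(t)\equiv1$. Write $C$ for universal constants and $\Pi$ for factors of size at most $(K\ln T)^{O(1)}$, with a universal exponent. Both may change from line to line. Only finitely many such factors occur, so a large enough $C_0$ makes each of them at most $N^{1/2}$. In Steps 2–4, expectations are conditional on earlier epochs.

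*Step 1: Feasibility, rates and range.* For active $e$,

$$N^{24}/\Pi\le\beta_e\le\Pi N^{24},\qquad N^{-12}/\Pi\le\rho_e\le\Pi N^{-12}.$$

The probing probabilities in a block therefore sum to at most $\Pi N^{-3}<1$. Likewise $p\le\Pi N^{-3}\le\delta/2$. Each $\bar A_i$ lies in $\mathcal P$ and is supported on entries with $x_e\ge\delta$. Hence (8) is nonnegative and has the required sums, so the policy is well defined.

We next bound the total rate. Active private coordinates belong to light sites and have $x_{0j}\ge1/8$. Each site has at most $8s_0$ of them, so their sum of $x_e+\theta_e$ is at most $3+8=11$.

If $(a,j)$ is contested and $a\ge1$, then $j$ is not clean for $a$. The other real sites put mass at least $1/4$ on $j$, so row $a$ has at most $4(s-s_a)$ contested coordinates.

If $(0,j)$ is contested, then $j$ is not clean for $b=o(j)\ge1$. Since $x_{bj}\ge x_{1j}$,

$$\sum_{a\ge2}x_{aj}\ge\sum_{a\ge1,\,a\ne b}x_{aj}\ge\tfrac14 .$$

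Row $0$ therefore has at most $4(s-s_1)$ contested coordinates.

It follows that the sum of $x_e+\theta_e$ over the contested coordinates of row $a$ is at most $8n_a$ for $a\le1$, and at most $s_a+4s\theta_a=5n_a$ for $a\ge2$. There are no such coordinates when $n_a=0$. Subadditivity gives $\sum_{a=0}^gn_a^{2/3}\le3\sum_{a\ge2}s_a^{2/3}$. With $\rho=\sum_{e\text{ active}}\rho_e$, (4) now yields

$$T\rho\le24\,\Gamma(\sigma T)^{2/3}.\tag{10}$$

Each function $\sum_j\ln(z_{aj}+\theta_a)$ varies by at most $s$ on $\mathcal P$. For $a\ge1$, this follows from $0\le\sum_j\ln(1+z_{aj}/\theta_a)\le s$. For $a=0$, it follows from $0\le\sum_j\ln\frac{2}{1+z_{0j}}\le\sum_j(1-z_{0j})=s$. Therefore

$$\max_{\mathcal P}\Psi-\min_{\mathcal P}\Psi\le\Pi N^{23}+s\sum_{a=0}^g\beta_a+9gs_0\gamma\le\Pi N^{23}+9\,\Gamma(\sigma T)^{2/3}.\tag{11}$$

*Step 2: The cost of an epoch.* Define

$$\mathcal E=\frac DL\sum_{c\in\mathcal C}\sum_w\langle c,\bar\ell_w\rangle^2,$$

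where $w$ ranges over the windows of the epoch.

Consider one window of a trend test, and let $S(t)$ be the sum of its loss matrices before slot $t$. The probability of playing $A^0+c$ in slot $t$ is

$$\frac12\cdot\frac{\langle c^-,S(t)\rangle}{KD}+\frac12\Big(1-\frac{\langle c^+,S(t)\rangle}{KD}\Big)=\frac12-\frac{\langle c,S(t)\rangle}{2KD}.$$

Also,

$$2\sum_t\langle c,S(t)\rangle\langle c,\ell(t)\rangle=D^2\langle c,\bar\ell_w\rangle^2-\sum_t\langle c,\ell(t)\rangle^2.$$

The expected loss in the window is therefore at most

$$D\langle A^0+c/2,\bar\ell_w\rangle-\frac D{4K}\langle c,\bar\ell_w\rangle^2+\frac K4 .\tag{12}$$

Its switches cost at most $2K$. After weighting by $D/L$ and summing over $w$ and $c$, the trend tests add at most $\Pi-D\mathcal E/(4K)$ to their nominal cost.

A comparison test plays its nominal mean in expectation in every slot. Its switches cost at most $3|c|$ per block. By (7), the expected switching cost of all comparison tests is at most $54L\rho$.

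A probe adds at most $6$ to the cost, and the expected number of probes is at most $L\rho+d$. Starting the epoch costs at most $s$. By (8), the nominal means, the rounded slate of the probe test and the default average to $x$. Thus

$$\mathbb E[\text{cost of the epoch}]\le\langle x,G\rangle+CL\rho+\Pi-\frac D{4K}\mathcal E .\tag{13}$$

*Step 3: Second moments.* We construct $\xi$, supported on the active coordinates, and $\zeta$, supported on $I$, such that

$$\langle x-z,\hat y\rangle=\langle x-z,\xi+\zeta\rangle\qquad(z\in\mathcal P)\tag{14}$$

and

$$\begin{aligned}
\mathbb E\xi_e^2&\le C\sigma^2L/\rho_e+\Pi N^3L^2\mathcal E&&(e\text{ active}),\\
\mathbb E\zeta_e^2&\le\Pi N^3L^2\mathcal E&&(e\in I\cap F),\\
\mathbb E\zeta_e^2&\le\Pi L^2&&(e\text{ rare}).
\end{aligned}\tag{15}$$

Jensen's inequality gives $\langle c,G\rangle^2\le L^2\mathcal E$ for $c\in\mathcal C$. By (7),

$$\langle r_e,G\rangle^2\le\Pi L^2\mathcal E\qquad(e\in I\cap F).\tag{16}$$

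Hence $\mathbb E\hat y_e^2\le\Pi N^3L^2\mathcal E$ for passive $e$.

Conditionally on the probe test, the blocks are independent. An eligible $\hat y_e$ then has mean $4\langle u_e,G\rangle$ and variance at most $16\|u_e\|_1^2L/\rho_e$. In particular, $\mathbb E\hat y_e^2\le\Pi L^2$ for rare $e$.

*Exchange mode.* Let $\xi$ be the active part of $\hat y$, and let $\zeta=\hat y-\xi$. Only the first line of (15) remains to be checked.

In one block of a comparison test, put $f_w=\langle c^-,\bar\ell_w\rangle\in[0,|c|]$. Write $Q=Q'+Q''$, where

$$Q'=\sum_i\kappa_i\langle c,\bar\ell_{\tau+i}\rangle,\qquad Q''=\sum_i\kappa_i(f_{\tau+i}-f_{\tau-1-i}).$$

Jensen's inequality and the uniformity of $\tau$ give $\mathbb E(B\sum_{\rm blocks}Q')^2\le L^2\mathcal E$.

The variable $Q''$ has mean zero. As a function of $\tau$, it is a cyclic convolution of $f$. At frequency $\omega$, its multiplier has modulus

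$$\frac2Z\Big|\sum_{i<M/2}\frac{\sin((2i+1)\omega/2)}{2i+1}\Big|,\qquad Z=\sum_{i<M/2}\frac1{2i+1}\ge\frac{\ln M}2\ge\frac{\ln T}{36}.$$

The sine sums are partial Fourier sums of a square wave, so they are bounded by a universal constant. Parseval's identity gives $\mathbb E(Q'')^2\le C|c|^2/(\ln T)^2$. Since blocks are independent and tests are mutually exclusive,

$$\mathbb E\xi_e^2\le\frac1{q_e}\sum_{c\in\mathcal C_e}\Big(2L^2\mathcal E+\frac{CLB|c|^2}{(\ln T)^2}\Big)\le\Pi N^3L^2\mathcal E+\frac{Cg^3L}{\rho_e(\ln T)^2}.$$

This proves (15), because $\sigma^2=g^3/(\ln T)^2$.

*Probe mode.* Let $\chi$ be the indicator of the probe test. For active $e$, put $\xi_e=\hat y_e-4\chi\langle r'_e,G\rangle$. The variance bound above gives $\mathbb E\xi_e^2\le144L/\rho_e$, which suffices because $\sigma=1$. Put

$$\zeta_e=\begin{cases}4\chi\langle r_e,G\rangle,&e\text{ active},\\ \hat y_e,&e\text{ passive},\\ \hat y_e+4\chi\langle r_e-r'_e,G\rangle,&e\text{ rare}.\end{cases}$$

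By (5), $\xi_e+\zeta_e-\hat y_e=4\chi\langle r_e-r'_e,G\rangle$ for every $e\in I$. Thus (6) gives (14). The remaining bounds in (15) follow from (16) and the bounds on $\hat y_e$.

In both modes, the definitions also give the deterministic bound $|\xi_e|,|\zeta_e|\le\Pi N^{17}$. For probes, this uses that each of the $N^4$ blocks contributes at most $\Pi/\rho_e\le\Pi N^{13}$.

*Step 4: Stability.* Let

$$\mathsf D_\theta(z,x)=\frac{z-x}{x+\theta}-\ln\frac{z+\theta}{x+\theta}.$$

We claim that, for $z\in\mathcal P$,

$$\Phi(z)-\Phi(x)\ge\beta_*\sum_e\mathsf D_\delta(z_e,x_e)+\sum_{e\text{ active}}\beta_e\mathsf D_{\theta_e}(z_e,x_e).\tag{17}$$

For a light site, $H_a(x)\le3s_0\sum_j\min\{x_{aj},x_{0j}\}<9s_0$. Replace its term $\min\{H_a,9s_0\}$ in (2) by $H_a$. For an active private coordinate $(a,j)$, also replace $\min\{z_{aj},2z_{0j}\}$ by $z_{aj}$. For an active coordinate $(0,j)$ private to $a$, replace $\min\{2z_{aj},z_{0j}\}$ by $z_{0j}$.

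Each retained branch is strictly the smaller one at $x$. We thus obtain a convex function $\tilde\Phi\le\Phi$ that equals $\Phi$ near $x$. Up to constants, it contains the summands $-\beta_*\ln(z_e+\delta)$ for all $e$ and $-\beta_e\ln(z_e+\theta_e)$ for active $e$.

Subtracting the right side of (17) from $\tilde\Phi$ replaces these summands by their tangents at $x$. The result is convex and has the same value and directional derivatives at $x$ as $\Phi$. It is therefore minimized over $\mathcal P$ at $x$, which proves (17).

For scalars with $\eta=(x+\theta)y/\beta\in[-\frac12,\frac12]$, direct maximization gives

$$\sup_{z>-\theta}\{(x-z)y-\beta\mathsf D_\theta(z,x)\}=\beta(\eta-\ln(1+\eta))\le\frac{(x+\theta)^2y^2}{\beta}.$$

The deterministic bound in Step 3 ensures the condition on $\eta$ for every $\xi_e$ and $\zeta_e$. Define

$$\Sigma=\max_{z\in\mathcal P}\{\langle x-z,\hat y\rangle-\Phi(z)+\Phi(x)\}.$$

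By (14), (17) and (4),

$$\Sigma\le\sum_{e\text{ active}}\frac{\rho_e^2}{\sigma^2}\xi_e^2+\frac1{\beta_*}\sum_{e\in I}(x_e+\delta)^2\zeta_e^2 .$$

Now use (15), the bound (3) for rare coordinates, and $\rho_e^2/\sigma^2\le1/\beta_*$. This gives

$$\mathbb E\Sigma\le CL\rho+\frac{\Pi N^3L^2}{\beta_*}\mathcal E+\frac{\Pi\delta^2L^2}{\beta_*}\le CL\rho+\Pi N^6\mathcal E+\Pi .\tag{18}$$

*Step 5: Summation.* In each epoch, $\min_{\mathcal P}\Phi$ changes by exactly $\langle x,\hat y\rangle-\Sigma$. Telescoping shows that, for every slate $A$,

$$\sum_{\rm epochs}\langle x-A,\hat y\rangle\le\Psi(A)-\min_{\mathcal P}\Psi+\sum_{\rm epochs}\Sigma .$$

Take $A$ to be the best fixed slate, take expectations using (9), and add (13). Since $\Pi N^6\le N^7/(4K)=D/(4K)$, the negative term in (13) absorbs the term containing $\mathcal E$ in (18).

There are at most $T/L\le N^{23}$ epochs, and the leftover slots cost at most $s(L+1)$. By (10) and (11),

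$$R(T)\le C\,\Gamma(\sigma T)^{2/3}+\Pi N^{23}.$$

The last term is absorbed, because $\Gamma\ge1$ and $(\sigma T)^{2/3}\ge N^{24}/\Pi$. Finally, $\sigma^{2/3}=\min\{g,(\ln T)^{2/3}\}/(\ln T)^{2/3}$. ∎

*Proof of Theorem 2:* We give one random instance for each term of (1). By conditioning on the scheduler's internal randomness, we may take the scheduler to be deterministic.

*Step 1: Noise.* Let $h=\lfloor\log_2T\rfloor+1$, and let $\pi(t)$ be $t$ with its lowest nonzero binary digit erased. Following [7], a *walk* has $W(0)=0$ and independent increments $W(t)-W(\pi(t))\sim\mathcal N(0,1/(400h))$.

Each $W(t)$ is a sum of at most $h$ increments. Chebyshev's inequality gives $\Pr(|W(t)|>1/4)\le1/25$. Each slot lies in at most $h$ of the intervals $(\pi(t),t]$. Hence every 0/1 sequence $J$ satisfies

$$\sum_{t\le t'}(J(t)-J(\pi(t)))^2\le h\sum_{t\le t'}|J(t)-J(t-1)|\qquad(t'\le T).\tag{19}$$

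Each instance has *open* channels and some *marked* entries on them. For $a\ge1$ and an open channel $j$, put

$$\ell_{aj}(t)=\tfrac13+\tfrac13\operatorname{clip}_{[0,1]}\big(\tfrac12+W(t)+Z_{aj}(t)-\epsilon_a\mathbb 1\{(a,j)\text{ marked}\}\big).$$

Here $W$ is the walk assigned to the entry, distinct walks are independent, and the $Z_{aj}(t)$ are independent standard normal variables.

Let $\phi(y)=\frac13+\frac13\mathbb E\operatorname{clip}_{[0,1]}(\frac12+y+Z)$, with $Z$ standard normal. This function is increasing. For $|y|\le1/4$ and $0\le\epsilon\le1/8$,

$$\phi(y)-\phi(y-\epsilon)\ge\tfrac\epsilon3\Pr(|Z|\le\tfrac18)\ge\epsilon/40.\tag{20}$$

*Step 2: The instances.* In both instances, site $a$ has $\mu_a$ marks. All marks are placed uniformly at random on distinct open channels. Given the other marks, any one mark is uniform over $n$ candidate channels.

*Instance A (one walk per site).* Reserve $s_a-1$ channels for each site $a$. They have loss $0$ for that site and loss $1$ for the other real sites. The other $K-s+g$ channels are open. Put $\mu_a=1$, so $n=K-s+1\ge2$.

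Let $J_{aj}(t)$ indicate that $j$ is the only open channel held by $a$. Let $U_a(t)$ be the number of open channels held by $a$ beyond the first. Let $M_a$ be the number of retunings of site $a$ plus $\sum_tU_a(t)$.

Condition on the walks, the marks and the past. The expected loss of site $a$ in slot $t$ is at least $\phi(W(t)-\epsilon_aJ_{aj}(t))+U_a(t)/3$, where $j$ is its marked channel. This includes the case where it holds no open channel, because it then holds a channel of loss $1$. The comparator gives each site its reserved and marked channels, with expected loss $\phi(W(t)-\epsilon_a)$.

*Instance B (one walk per channel, for $g\ge2$).* Exactly $s$ channels are open, and the others have loss $1$ for all real sites. Put $\mu_a=\lceil s_a/2\rceil$ for even $a\ge2$ and $\mu_a=0$ for odd $a$.

The ordering of the sizes gives $s\ge2(s_2+s_4+\cdots)$. Thus $n=s-\sum_a\mu_a+1$ satisfies $n\ge s/2$, and $n\ge3s_a/2$ for every even $a\ge2$.

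Let $J_{aj}(t)=A_{aj}(t)$, and let $M_a$ be the number of retunings of site $a$. The comparator uses all open channels and contains all marked entries. For each open channel that the scheduler leaves unused, one of its radios suffers loss $1$ elsewhere.

In both instances, these observations and (20) show that the average regret is at least

$$\sum_{a\ge1}\mathbb E\Big[\frac{M_a}3+\frac{\epsilon_a}{40}\sum_{j:\,(a,j)\text{ marked}}\ \sum_{t=1}^T\Big(1-J_{aj}(t)-\frac1{25}\Big)\Big].\tag{21}$$

For each site with $\mu_a\ge1$, choose

$$\epsilon_a=\frac1{40}\Big(\frac n{\mu_ah^2T}\Big)^{1/3},\qquad b_a=\mu_a\epsilon_aT.$$

Since $\mu_a\le n\le K\le T$ and $T\ge4096$, we have $\epsilon_a\le1/8$ and $b_a\ge\mu_a$.

*Step 3: Information about one mark.* Fix one mark of site $a$, and condition on all the others. Let $P_j$ be the law when this mark is on candidate channel $j$, and let $P_0$ be the law when it is deleted. Stop the game just before the observations of the first slot whose slate makes the running value of $M_a$ exceed $b_a$. Set $J_{aj}(0)=0$.

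To compare $P_0$ with $P_j$, let $W$ be the walk of entry $(a,j)$. Define $\tilde W=W$ under $P_0$ and $\tilde W(t)=W(t)-\epsilon_aJ_{aj}(t)$ under $P_j$. In each slot, record the values of the other walks, then $\tilde W(t)$, and then the unclipped values of the open entries held. This record determines the scheduler's observations and its next slate.

Given the past, the conditional means of $\tilde W(t)$ under the two laws differ by $\epsilon_a|J_{aj}(t)-J_{aj}(\pi(t))|$.

Now condition also on the recorded walk values at $t$. If $J_{aj}(t)=1$, then $(a,j)$ is the only held entry that uses $W$, and its unclipped value is $\frac12+\tilde W(t)+Z_{aj}(t)$ under both laws. If $J_{aj}(t)=0$, the laws of the observations differ only when $a$ holds $j$. In that case, one normal variable of unit variance is shifted by $\epsilon_a$.

The chain rule and (19) therefore give, for the stopped records,

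$$\mathrm{KL}(P_0\|P_j)\le200h^2\epsilon_a^2\,\mathbb E_0V_j+\tfrac12\epsilon_a^2\,\mathbb E_0V'_j .$$

Here $V_j$ counts the changes of $J_{aj}$, and $V'_j$ counts the slots in which $a$ holds $j$ with $J_{aj}=0$. Both are counted before the stop.

The first slot contributes at most $2\mu_a$ to $\sum_jV_j$, and later slots contribute at most twice the number of retunings. Hence $\sum_jV_j\le4b_a$. The count $V'_j$ vanishes in Instance B. In Instance A, slot $t$ contributes at most $2U_a(t)$ to $\sum_jV'_j$, so $\sum_jV'_j\le2b_a$. Consequently,

$$\frac1n\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{801h^2\epsilon_a^2b_a}{n}=\frac{801}{40^3}<\frac1{72}.$$

*Step 4: Conclusion.* The variable

$$X_j=\mathbb 1\{M_a\le b_a\}\,\frac1T\sum_{t=1}^TJ_{aj}(t)\in[0,1]$$

is a function of the stopped record. In both instances, $\sum_jX_j\le2n/3$. Pinsker's and Jensen's inequalities give

$$\frac1n\sum_j\mathbb E_jX_j\le\frac23+\frac1{12}=\frac34 .$$

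Averaging over the other marks, the random channel $j$ of each mark of site $a$ satisfies

$$\mathbb E\Big[\frac1T\sum_t(1-J_{aj}(t))\Big]+\Pr(M_a>b_a)\ge\frac14 .$$

Also $\mathbb EM_a\ge\mu_a\epsilon_aT\Pr(M_a>b_a)$. The term of site $a$ in (21) is therefore at least

$$\frac{\mu_a\epsilon_aT}{40}\Big(\frac14-\frac1{25}\Big)\ge\frac{n^{1/3}\mu_a^{2/3}}{8000}\Big(\frac Th\Big)^{2/3}.$$

In Instance A, $\sum_an^{1/3}\mu_a^{2/3}\ge g(K-s)^{1/3}$. In Instance B, the same sum is at least

$$\tfrac12s^{1/3}\big(s_2^{2/3}+s_4^{2/3}+\cdots\big)\ge\tfrac14s^{1/3}\sum_{a\ge2}s_a^{2/3}.$$

The larger of these two bounds is at least $\Gamma/5$. The worst-case regret is at least the average regret on either instance, and $h\le2\ln T$. This proves the theorem. ∎
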